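# Invariant Policy Learning Is Complete: An Exact Criterion for Distributional Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policies that act on invariant covariates can protect a contextual bandit against shifts between environments. Their worst-case optimality has been established under sufficient conditions that restrict the hidden variables or postulate environments without confounding. In this paper, we determine exactly on which causal graphs it holds, allowing arbitrary hidden variables and interventions on them. The criterion is a single $d$-separation statement. If it holds, the best invariant policy on the training environments is worst-case optimal among all policies. If it fails, no method can learn a worst-case optimal policy in every model, even from the graph and the exact training distributions. With rewards in $[0,1]$, every method then has worst-case regret at least $1/24$ for two actions, and this bound tends to one as the number of actions grows. We also give an exact criterion for the case where the training and test graphs differ.

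## 1 Introduction

A decision rule is often deployed under conditions that differ from those in which its training data were collected. A common response is to maximize the expected reward in the least favorable environment. Since most environments are never observed, it is not clear when this objective can be optimized at all.

Saengkyongam, Thams, Peters, and Pfister (2021), henceforth STPP, study the question for contextual bandits. They propose to act only on covariates given which the reward distribution is invariant. Their main theorem shows that the best such policy is worst-case optimal under three assumptions: an invariant set exists, every hidden variable is a parent of the reward, and every environment has a confounding-removing counterpart with the same covariate distribution. This leaves open how far the guarantee extends, and whether another method succeeds where invariance fails.

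We answer both questions and make three contributions. First, we define a set $B$ of covariates from the graph and prove the guarantee whenever $B$ is invariant. This needs no further restriction on the hidden variables and a weaker condition on the environments (Theorem 1). Second, we prove a converse against all learning methods. If $B$ is not invariant, the training distributions do not in general determine even an approximately worst-case optimal policy (Theorem 2). Invariant policy learning is therefore complete: it solves the problem on every graph on which any method does. Third, we extend the characterization to interventions that use different parents at training and test time (Theorem 3).

Section 2 fixes the model and recalls the theorem of STPP. Section 3 introduces the criterion and shows that it is sufficient. Section 4 contains the converse and the extension. Proofs are in the appendices.

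### 1.1 Related Work

Worst-case optimality of invariant predictors was studied by Rojas-Carulla et al. (2018) and by Christiansen et al. (2022), who introduced confounding-removing interventions. For graphs without hidden variables, Liu et al. (2023) and Kühne et al. (2026) give sufficient graphical conditions. The latter work treats the stable blanket of Pfister et al. (2021) and shows by examples that its conditions cannot be dropped. Our Assumption 1 is a version of its Assumption A1 that allows mixtures of environments, and we use it in the same way. Xiang (2026) characterizes stable blankets in the presence of hidden variables. Saengkyongam et al. (2024) weaken invariance to invariance of treatment effects, a direction we do not pursue, and obtain worst-case optimality by assuming an adversarial environment. Our work differs from these in giving a criterion that is necessary and sufficient on every graph, with necessity holding for all learners.

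Completeness results are also known in transportability. The graph surgery algorithm of Subbaswamy et al. (2019) finds a stable surgery estimator whenever one exists, and the positive half of Theorem 3 uses an estimator of this kind. Jalaldoust and Bareinboim (2024) relate transportable representations to invariances in the source data. These completeness results concern which conditional distributions transfer, rather than whether a worst-case optimal rule is determined by the data. Jalaldoust et al. (2024) take an additional worst case over all models compatible with the data, which is a different objective.

Technically, $B$ is a variant of the district-based Markov blanket of Richardson (2003). Our lower bounds borrow the parity constructions on spanning trees from the completeness proofs for causal identification (Shpitser and Pearl, 2006; Huang and Valtorta, 2006). Theorem 2 needs an additional construction, because it also covers graphs, such as the front-door graph, in which the relevant causal effects are identifiable.

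## 2 Multi-environment Contextual Bandits

We use the model of STPP, written in terms of Markov kernels. We identify variables with their nodes.

**Setting 1.** There are observed covariates $X=(X^1,\dots,X^d)$, hidden covariates $U=(U^1,\dots,U^p)$, an action $A$ in a set $\mathcal A$ of size $k$, and a real reward $R$. Let $\mathcal G$ be a directed acyclic graph on $\{e\}\cup X\cup U\cup\{R\}$ in which $e$ has no parents and $R$ has no children. The children of $e$ form a set $I\subseteq X\cup U$ of *targets*.

Each covariate is drawn from a kernel given its parents among the covariates. The kernel of a target may depend on the environment $e\in\mathcal E$, and all other kernels are fixed. A policy $\pi\in\Pi$ draws $A\sim\pi(\cdot\mid X)$. The reward is then drawn from a fixed kernel given its parents and $A$. We write $\mathbb P^{\pi,e}$ and $\mathbb E^{\pi,e}$ for the resulting law and expectation, and assume that $R$ is always integrable.

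The training environments form a finite nonempty set $\mathcal E^{\rm obs}\subseteq\mathcal E$. We assume *overlap*: $\mathbb P^e_X\ll\sum_{f\in\mathcal E^{\rm obs}}\mathbb P^f_X$ for all $e\in\mathcal E$.

Overlap is the form in which we use the full-support assumption of STPP. A kernel may ignore some of its parents. We let $\pi_a$ be the policy that always plays $a$, and $\Pi^S$ the policies that depend only on $X^S$, for $S\subseteq X$. We write $\operatorname{An}(N)$ for a node set $N$ together with its ancestors, and $\perp_{\mathcal G}$ for $d$-separation.

### 2.1 Robust and Invariant Policies

The robust value of a policy is
$$V^{\mathcal E}(\pi):=\inf_{e\in\mathcal E}\mathbb E^{\pi,e}[R],$$
and a policy is *maximin* if it maximizes $V^{\mathcal E}$ over $\Pi$.

A set $S\subseteq X$ is *$d$-invariant* if $R\perp_{\mathcal G}e\mid S$. STPP use a graph with an additional node $A$, with parents $S$ and child $R$. The two definitions agree, because $S$ blocks every path from $e$ to $R$ through $A$. Let $\Pi_{\rm inv}$ be the union of the classes $\Pi^S$ over all $d$-invariant $S$, and let
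$$\pi^*\in\operatorname*{arg\,max}_{\pi\in\Pi_{\rm inv}}\sum_{e\in\mathcal E^{\rm obs}}\mathbb E^{\pi,e}[R].\tag{1}$$

Theorem 1(ii) of STPP states that $\pi^*$ is maximin under the following assumptions. Here $\mathcal G^f$ is $\mathcal G$ without those edges from covariates into targets that are unused in environment $f$.

- **(A1)** A $d$-invariant set exists.
- **(A2)** Every hidden covariate is a parent of $R$.
- **(A3)** For each $e\in\mathcal E$ there is $f\in\mathcal E$ with $\mathbb P^f_X=\mathbb P^e_X$ such that $X^j\perp_{\mathcal G^f}U$ for every $X^j$ that lies in no $d$-invariant set.

**Example 1.** We return to the following graphs throughout.

(a) The edges are $e\to X^1\leftarrow U^1\to X^2\leftarrow U^2\to R$ and $e\to U^3\to X^3\to R$. The $d$-invariant sets are $\{X^3\}$, $\{X^1,X^3\}$ and $\{X^2,X^3\}$. Assumption (A2) fails, and there is no largest $d$-invariant set, which the proof of STPP requires.

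(b) The edges are $e\to X^1\to X^2$ and edges from $U$ to each of $X^1,X^2,R$. The empty set is $d$-invariant, so (A1) and (A2) hold.

(c) The edges are $e\to X^1\to X^2\to R$ and $X^1\leftarrow U\to R$. This is the front-door graph, and it has no $d$-invariant set.

## 3 An Exact Criterion for Distributional Robustness

We first collect the covariates that can inform us about the reward through mechanisms that never change.

**Definition 1 (Core).** A covariate $v$ *feeds* a node $w\neq v$ if there is a directed path from $v$ to $w$ whose interior nodes are all hidden non-targets. The nodes in $(X\setminus I)\cup\{R\}$ are *stable*. Two stable nodes are *linked* if some hidden non-target feeds both. Let

- $D$ be the set of stable nodes joined to $R$ by a chain of links, including $R$;
- $F$ be the set of hidden covariates that feed a node of $D$;
- $B$, the *core*, be the set of observed covariates that lie in $D$ or feed a node of $D$.

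**Definition 2 (Leak).** The graph has a *leak* if at least one of the following holds:

- **(L1)** $F$ contains a target;
- **(L2)** a node of $F$ feeds a target in $\operatorname{An}(D)$.

Both definitions involve only reachability, so they can be checked in polynomial time. In Example 1(a), $D=\{X^2,R\}$, $F=\{U^1,U^2\}$ and $B=\{X^2,X^3\}$, and there is no leak. In (b) and (c), $U\in F$ feeds the target $X^1\in\operatorname{An}(D)$, so there is a leak.

**Proposition 1.**

(i) $\mathcal G$ has no leak if and only if $B$ is $d$-invariant.

(ii) For every $d$-invariant set $S$ there is $T\subseteq B$ such that $R\perp_{\mathcal G}\{e\}\cup(S\setminus T)\mid T$.

*Proof.* See Appendix B.1.

Part (ii) replaces the largest invariant set. The core need not contain the other invariant sets, but it contains all their information about the reward. If there is no leak, the conditional mean
$$Q^B(X^B,a):=\mathbb E^{\pi_a,e}[R\mid X^B]$$
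has a version that does not depend on $e$ (Lemma 1 in Appendix A). We set
$$v(e):=\mathbb E^e\big[\max_aQ^B(X^B,a)\big].$$

To compete with non-invariant policies, $\mathcal E$ must be rich enough. For a finitely supported distribution $\lambda$ on $\mathcal E$, write $\mathbb P^{\pi,\lambda}:=\sum_f\lambda(f)\mathbb P^{\pi,f}$.

**Assumption 1.** For each $e\in\mathcal E$ there is a finitely supported $\lambda$ such that $\mathbb P^\lambda_{X^B}=\mathbb P^e_{X^B}$ and $\mathbb E^{\pi_a,\lambda}[R\mid X]=\mathbb E^{\pi_a,\lambda}[R\mid X^B]$ for all $a$.

**Theorem 1.** Assume Setting 1 and that $\mathcal G$ has no leak. Then the maximum in (1) is attained, and every maximizer $\pi^*$ satisfies the following.

(i) For all $e\in\mathcal E$ and $\pi\in\Pi_{\rm inv}$, we have $\mathbb E^{\pi,e}[R]\le\mathbb E^{\pi^*,e}[R]=v(e)$.

(ii) Under Assumption 1, $V^{\mathcal E}(\pi)\le V^{\mathcal E}(\pi^*)$ for all $\pi\in\Pi$.

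*Proof.* See Appendix B.2.

The next result gives a sufficient condition for Assumption 1 and shows that Theorem 1 contains the maximin theorem of STPP.

**Proposition 2.**

(i) Suppose $\mathcal G$ has no leak. Suppose also that for each $e\in\mathcal E$ there is $f\in\mathcal E$ that has the same kernels at the targets in $\operatorname{An}(D)$, and in which all other targets ignore their hidden parents. Then Assumption 1 holds.

(ii) If (A1)–(A3) hold, then $\mathcal G$ has no leak and Assumption 1 holds.

*Proof.* See Appendix B.3.

Example 1(a) shows that the extension is strict. STPP also remark that (A3) holds when $\mathcal E$ consists of arbitrary interventions on the observed targets. This remark needs a graphical condition: by Proposition 2(ii), (A3) fails in Example 1(b) for every $\mathcal E$.

## 4 Learning a Maximin Policy

### 4.1 Completeness of Invariant Policy Learning

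We now let the mechanisms of the targets change arbitrarily. A *finite model* on $\mathcal G$ is an instance of Setting 1 in which

- all variables take finitely many values and $R\in[0,1]$;
- $X$ has full support in each training environment;
- $\mathcal E$ consists of all choices of kernels at the targets.

Restricting $\mathcal E$ to environments in which $X$ has full support would not change $V^{\mathcal E}$. Indeed, strictly positive target kernels are dense and preserve full support.

The *training laws* of a model are the distributions $\mathbb P^{\pi_a,e}_{X,R}$ for $a\in\mathcal A$ and $e\in\mathcal E^{\rm obs}$. A *learner* is any map from training laws to policies, and it may depend on $\mathcal G$. The *regret* of $\pi$ in a model $M$ is
$$\operatorname{Reg}_M(\pi):=\sup_{\pi'\in\Pi}V^{\mathcal E}(\pi')-V^{\mathcal E}(\pi).$$
Let $\Gamma_k(\mathcal G)$ be the infimum, over learners, of the worst regret over finite models on $\mathcal G$ with $k$ actions. Finally, put
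$$c_k:=\max\Big\{\tfrac1{24},\ \big(1-1/\lfloor k^{1/3}\rfloor\big)^3\Big\}.$$

**Theorem 2.** Let $k\ge2$.

(i) If $\mathcal G$ has no leak, then $\pi^*$ has zero regret in every finite model. Hence $\Gamma_k(\mathcal G)=0$.

(ii) If $\mathcal G$ has a leak, then $\Gamma_k(\mathcal G)\ge c_k$. More precisely, let $L\ge2$ and $\varepsilon>0$. There are finitely many finite models on $\mathcal G$, with $k$ actions, $L$ training environments and identical training laws, such that:

- (a) every policy has average regret at least $c_k-\varepsilon$ over these models;
- (b) in one of them, every policy in $\Pi_{\rm inv}$ has regret at least $c_k-\varepsilon$;
- (c) in each of them, a set $S$ is $d$-invariant whenever, for some $\pi\in\Pi^S$, the law $\mathbb P^{\pi,e}_{R\mid X^S}$ is the same in all training environments.

*Proof.* See Appendix B.4.

Data collected in the training environments have the same law in all of these models. Part (a) therefore also applies to randomized methods, at any sample size. Property (c) is the condition under which STPP recover $\Pi_{\rm inv}$ from data without knowing the graph (their Assumption 4). So the failure persists when the training environments reveal all invariant sets.

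**Corollary 1.** For every $k\ge2$, the following are equivalent.

1. The core $B$ is $d$-invariant.
2. In every finite model, $\pi^*$ exists and is maximin.
3. In every finite model, some policy in $\Pi_{\rm inv}$ is maximin.
4. Some learner returns a maximin policy in every finite model.

Moreover, $\lim_{k\to\infty}\Gamma_k(\mathcal G)$ equals $0$ if these statements hold, and $1$ otherwise.

*Proof.* Combine Proposition 1(i) with Theorem 2, and note that $\Gamma_k\le1$ and $c_k\to1$. ∎

The idea behind Theorem 2(ii) is as follows. The observed covariates encode several signals, each recommending an action and each occasionally corrupted. One signal is corrupted by noise created at $R$, which no environment can influence. The others are corrupted by noise with the same training distribution, which an environment can steer through the leak. The training laws do not show which signal is safe.

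### 4.2 Different Graphs at Training and Test Time

So far, an intervention may use all parents of its target, including hidden ones. Sometimes more is known, for example that test-time interventions are randomized. To model this, let $\mathcal G^{\rm tr}$ and $\mathcal G^{\rm tst}$ be two graphs as in Setting 1 that differ only in edges from covariates into targets.

We define finite models as before, with two changes. The training environments follow $\mathcal G^{\rm tr}$, and $\mathcal E$ consists of all target kernels allowed by $\mathcal G^{\rm tst}$, so it need not contain $\mathcal E^{\rm obs}$. Write $\Gamma_k(\mathcal G^{\rm tr},\mathcal G^{\rm tst})$ for the resulting minimax regret. The sets $D$, $F$ and $B$ are the same in both graphs.

The *latent projection* of $\mathcal G^{\rm tr}$ has nodes $X\cup\{R\}$. It has an edge $v\to w$ if $\mathcal G^{\rm tr}$ has a directed path from $v$ to $w$ with hidden interior. It has an edge $v\leftrightarrow w$ if some hidden node has such paths to both $v$ and $w$. The next definition specializes a notion of Shpitser and Pearl (2006).

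**Definition 3 (Hedge).** A *hedge* is a set $H$ with $D\subsetneq H\subseteq X\cup\{R\}$ such that, in the latent projection restricted to $H$, the bidirected edges connect $H$ and every node of $H\setminus D$ has a child.

**Theorem 3.** Let $k\ge2$. If $\mathcal G^{\rm tst}$ has no leak and $\mathcal G^{\rm tr}$ has no hedge, then a maximin policy can be computed from the laws of a single training environment. Otherwise, $\Gamma_k(\mathcal G^{\rm tr},\mathcal G^{\rm tst})\ge c_k$.

*Proof.* See Appendix B.5.

The front-door graph in Example 1(c) has no hedge. Taking it as $\mathcal G^{\rm tr}$, a maximin policy can be learned if $\mathcal G^{\rm tst}$ omits the edge $U\to X^1$. If that edge is kept, the minimax regret is at least $c_k$.

## 5 Conclusion

Under arbitrary changes of the target mechanisms, invariance of the core decides both whether invariant policies are always maximin and whether maximin policies can always be learned. Our results concern population distributions, and the constant $c_k$ is not claimed to be sharp for fixed $k$. The lower bounds are worst-case over mechanisms and finite state spaces, so invariant policies may still do well in a particular model with a leak. On such graphs, however, a general guarantee of maximin optimality must restrict the mechanisms or the environments.

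## Appendix A: Separation and Invariance

The *moral graph* on an ancestral set $W$ joins two nodes of $W$ if one is a parent of the other or if they have a common child in $W$. We use two facts from Lauritzen et al. (1990). First, for disjoint node sets, $N_1\perp_{\mathcal G}N_2\mid N_3$ holds if and only if $N_3$ separates $N_1$ from $N_2$ in the moral graph on $\operatorname{An}(N_1\cup N_2\cup N_3)$. Second, $d$-separation implies conditional independence in every distribution generated by kernels along the graph.

The first lemma is a form of the extended Markov property of STPP.

**Lemma 1.** Assume Setting 1. Let $S,T\subseteq X$ satisfy $R\perp_{\mathcal G}\{e\}\cup(S\setminus T)\mid T$. Let $Q^T(X^T,a)$ be the conditional mean of $R$ given $X^T$ under $\pi_a$ in the uniform mixture of the training environments. Then $\mathbb E^{\pi_a,f}[R\mid X^{S\cup T}]=Q^T(X^T,a)$ almost surely, for all $f\in\mathcal E$ and $a\in\mathcal A$.

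*Proof.* Draw the environment uniformly from $\mathcal E^{\rm obs}\cup\{f\}$. By conditional independence, a single function of $X^T$ is the conditional mean of $R$ given $X^{S\cup T}$ in each of these environments. It agrees with $Q^T(\cdot,a)$ almost surely in the training environments, and hence in $f$ by overlap. ∎

**Lemma 2.** Let $\mathcal G'$ arise from $\mathcal G$ by deleting some edges from covariates into targets. Let $B\subseteq S\subseteq X$ and $W:=\operatorname{An}_{\mathcal G'}(S\cup\{R,e\})$. Suppose that $F\cap I=\varnothing$ and that, in $\mathcal G'$, no node of $F$ feeds a target in $W$. Then, in $\mathcal G'$:

(a) every parent of a node in $D\cup F$ lies in $F\cup B$;

(b) every child in $W$ of a node in $F$ lies in $D\cup F$;

(c) $R\perp_{\mathcal G'}\{e\}\cup(S\setminus B)\mid B$.

*Proof.* A feeding path into $D$ contains no edge into a target, so it is present in $\mathcal G'$.

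(a) No node of $D\cup F$ is a target, so all parents of these nodes are covariates. The nodes of $F$ are hidden non-targets, so each such parent feeds a node of $D$.

(b) Let $c\in W$ be a child of $h\in F$. Extend $h\to c$ to a directed path ending in $S\cup\{R\}$. Let $z$ be the first node after $h$ that is not a hidden non-target. Then $h$ feeds $z\in W$, so $z$ is not a target and is therefore stable. Since $h$ also feeds a node of $D$, we get $z\in D$. Thus $c=z$ or $c\in F$.

(c) By (a) and (b), all neighbors of $F\cup\{R\}$ in the moral graph on $W$ lie in $F\cup\{R\}\cup B$. ∎

## Appendix B: Proofs

### B.1 Proof of Proposition 1

(i) Suppose there is no leak. Apply Lemma 2 with $\mathcal G'=\mathcal G$ and $S=B$, so that $W=\operatorname{An}(D)\cup\{e\}$. This shows that $B$ is $d$-invariant.

For the converse, consider the moral graph on the same set $W$. For $z\in D$, let $F_z$ be the set of hidden nodes feeding $z$. Each node of $F_z$ is joined within $F_z$ to a hidden parent of $z$, and these parents are pairwise adjacent. So each nonempty $F_z$ is connected, and so is $F_R\cup\{R\}$. If $z$ and $z'$ are linked, then $F_z\cap F_{z'}\neq\varnothing$. Hence $F\cup\{R\}$ is connected.

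Under (L1), $e$ is adjacent to a node of $F$. Under (L2), the feeding path lies in $W$, and its penultimate node is hidden and shares a child with $e$. In both cases a path with hidden interior joins $e$ to $R$, so $B$ is not $d$-invariant.

(ii) Work in the moral graph on $W:=\operatorname{An}(S\cup\{R,e\})$. Let $C$ be the connected component of $R$ in the subgraph formed by $R$ and the hidden nodes. Let $T$ be the set of observed covariates adjacent to $C$. Since $S$ separates $e$ from $R$, the node $e$ is not adjacent to $C$. Thus $T$ separates $C$ from all remaining nodes, which gives the claimed $d$-separation. It also follows that no node of $C$, and no child in $W$ of a node of $C$, is a target.

It remains to show $T\subseteq B$. Put $Z(R):=\{R\}$. For hidden $u\in C$, let $Z(u)$ be the set of nodes in $W\cap(X\cup\{R\})$ reached from $u$ by a directed path with hidden interior. This set is nonempty because $u\in W$. The interiors of these paths lie in $C$. Hence the nodes of $Z(u)$ are stable, fed by $u$, and pairwise linked.

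If $u,u'\in C$ are adjacent, then one is a parent of the other or they share a child in $W$. Either way, $Z(u)\cap Z(u')\ne\varnothing$. As $C$ is connected, $Z(u)\subseteq D$ for all $u\in C$.

Now let $x\in T$ be adjacent to $u\in C$. If $x$ is a child of $u$, then $x\in Z(u)$. If $x$ is a parent of $u$, or shares a child in $W$ with $u$, then $x$ feeds a node of $Z(u)$. In every case $x\in B$. ∎

### B.2 Proof of Theorem 1

The action is drawn after the covariates and depends on them only through $X$. So for $\pi\in\Pi^S$ and $S\subseteq S'\subseteq X$,
$$\mathbb E^{\pi,e}[R]=\mathbb E^e\Big[\sum_a\pi(a\mid X)\,\mathbb E^{\pi_a,e}[R\mid X^{S'}]\Big].\tag{2}$$
The same identity holds for mixtures of environments.

(i) Let $\pi\in\Pi^S$ with $S$ $d$-invariant, and take $T\subseteq B$ from Proposition 1(ii). Lemma 1 applies to the pairs $(S,T)$ and $(B,B)$. Let $a_T(x)$ be the first maximizer of $Q^T(x^T,\cdot)$ in a fixed order of $\mathcal A$, and define
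$$g_\pi(x):=\Big(Q^T(x^T,a_T(x))-\sum_a\pi(a\mid x)Q^T(x^T,a)\Big)+\Big(\max_aQ^B(x^B,a)-Q^B(x^B,a_T(x))\Big).$$
This function is nonnegative and does not depend on $e$. Applying (2) to the policy $a_T$, once with $S'=T$ and once with $S'=B$, gives
$$\mathbb E^e[Q^T(X^T,a_T(X))]=\mathbb E^e[Q^B(X^B,a_T(X))].$$
Applying (2) to $\pi$ with $S'=S\cup T$ then yields
$$v(e)-\mathbb E^{\pi,e}[R]=\mathbb E^e[g_\pi(X)]\ge0\qquad\text{for all }e\in\mathcal E.$$

A policy in $\Pi^B$ that is greedy for $Q^B$ lies in $\Pi_{\rm inv}$ and attains $v(e)$ for every $e$. So the maximum in (1) is attained. Moreover, any maximizer $\pi^*$ has $g_{\pi^*}(X)=0$ almost surely in every training environment. By overlap, the same holds in every environment.

(ii) Fix $\pi\in\Pi$ and $e\in\mathcal E$, and take $\lambda$ from Assumption 1. Since $Q^B$ is the conditional mean given $X^B$ in every environment, $\mathbb E^{\pi_a,\lambda}[R\mid X]=Q^B(X^B,a)$. By (2),
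$$V^{\mathcal E}(\pi)\le\mathbb E^{\pi,\lambda}[R]\le\mathbb E^\lambda\big[\max_aQ^B(X^B,a)\big]=v(e).$$
Taking the infimum over $e$ and using (i) completes the proof. ∎

### B.3 Proof of Proposition 2

(i) The environments $e$ and $f$ have the same kernels on $\operatorname{An}(D)\supseteq B$, so $\mathbb P^f_{X^B}=\mathbb P^e_{X^B}$. Let $\mathcal G'$ omit all edges from hidden nodes into targets outside $\operatorname{An}(D)$. Then $f$ is generated along $\mathcal G'$. As there is no leak, $F\cap I=\varnothing$ and no node of $F$ feeds any target in $\mathcal G'$. Lemma 2 with $S=X$ shows that $R$ and $X$ are conditionally independent given $X^B$ under $\mathbb P^{\pi_a,f}$. Take $\lambda$ to be the point mass at $f$.

(ii) By (A2), $F=U$. A hidden target $u$ would give a path $e\to u\to R$ that no observed set blocks, contradicting (A1). So (L1) fails and all targets are observed.

Let $i$ be a target with a hidden parent $u$. Conditioning on $i$ or on a descendant of $i$ opens the path $e\to i\leftarrow u\to R$. Hence no $d$-invariant set contains $i$ or any of its descendants. Suppose that $i$ is an ancestor of some $t\in D$.

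- If $t=R$, a $d$-invariant set must block a directed path $e\to i\to\cdots\to R$. It then contains $i$ or a descendant of $i$, so no such set exists. This contradicts (A1).
- If $t\ne R$, then $t$ lies in no $d$-invariant set. Being linked to another node, $t$ has a hidden parent. Since $t$ is not a target, this edge is present in every $\mathcal G^f$. This contradicts (A3).

So (L2) fails as well.

Given $e$, take $f$ from (A3). A target with a hidden parent in $\mathcal G$ lies in no $d$-invariant set, so it has no hidden parent in $\mathcal G^f$. Lemma 2 therefore applies with $\mathcal G'=\mathcal G^f$ and $S=X$, and the point mass at $f$ satisfies Assumption 1. ∎

### B.4 Proof of Theorem 2

Part (i) follows from Theorem 1 and Proposition 2(i), since (1) can be computed from $\mathcal G$ and the training laws. We prove part (ii) in six steps. Fix $\delta\in(0,1/2)$ with $3\delta\le\varepsilon$.

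Each variable will be a tuple of *registers*, and a node without registers is constant. To *send* a value along a directed path means giving each interior node a new register that copies the preceding one. The last node can read the value but does not store it. All random draws below are independent, and $[n]:=\{1,\dots,n\}$.

**S.1 Construction.** The parameters are integers $m,n,q$, a law $\nu$ on $\mathbb Z_q$, and a set $\Lambda\subseteq[m]$ of rows. Let $\Xi_\Lambda(j,y)\in\mathbb Z_q^{m\times n}$ have entry $y$ at the positions $(l,j)$ with $l\in\Lambda$, and zero elsewhere. We specify the kernels of the non-targets, and those of the targets in two environments: a *reference* $e_0$ and an *attack* $f$.

*Pads.* Fix a spanning tree of the links on $D$ and orient its edges. For each edge, a hidden non-target feeding both ends draws a uniform element of $\mathbb Z_q^{m\times n}$ and sends it to both ends along feeding paths. For $z\in D$, let $P_z$ be the sum of the values on edges entering $z$ minus the sum on edges leaving $z$. Removing leaves one at a time shows that the edge values correspond bijectively to the families $(P_z)_{z\in D}$ with sum zero. No target is involved, so in every environment
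$$\sum_{z\in D}P_z=0,\quad\text{and }(P_z)_{z\in D}\text{ is uniform subject to this constraint.}\tag{3}$$

*Keys.* We define a pair $(J,\xi)\in[n]\times\mathbb Z_q$ that a node $s\in D$ can read. We also define a key $K\in[n]$ that is a function of $X$ and that a node $t\in D$ can read. There are two cases.

*Case 1: (L1) holds.* Let $h\in F\cap I$ feed $s\in D$, and put $t:=s$ and $K:=1$. The node $h$ holds $(J,\xi)$ and sends it to $s$. In both environments $\xi\sim\nu$. In $e_0$ the index $J$ is uniform, and in $f$ we set $J=1$.

*Case 2: (L1) fails and (L2) holds.* Let $h\in F$ feed both a node $s\in D$ and a target $i$ that has a directed path to some $t\in D$. The non-target $h$ draws $J$ uniformly and $\xi\sim\nu$. Along feeding paths, it sends $(J,\xi)$ to $s$ and $J$ to $i$.

On the path from $i$ to $t$, let $w$ be the last node before $t$ that is observed or a target. Then $w$ feeds $t$. Since (L1) fails, $w$ is observed. Give each node on the segment from $i$ to $w$ a key register with values in $[n]$. The key of $i$ is a fresh uniform draw in $e_0$ and equals $J$ in $f$. In both environments, each later node of the segment copies the preceding key with probability $1-\delta/(d+p)$ and otherwise draws a uniform key. Let $K$ be the key of $w$, which $w$ sends to $t$.

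In both cases, the following hold.

- The keys have the same full-support law in $e_0$ and $f$.
- In $e_0$, the index $J$ is uniform, and $J$, $\xi$ and the vector of keys are independent.
- In $f$, the value $\xi$ is independent of $J$ and the keys, and $\mathbb P^f(J\ne K)\le\delta$.

*Shares.* The node $R$ privately draws $J'$ uniformly from $[n]$ and $\xi'\sim\nu$. The node $t$ draws a matrix $O$ that is zero in column $K$ and uniform elsewhere. Each $z\in D$ computes
$$Y_z:=P_z+\mathbf 1_{z=s}\,\Xi_\Lambda(J,\xi)+\mathbf 1_{z=R}\,\Xi_{[m]\setminus\Lambda}(J',\xi')+\mathbf 1_{z=t}\,O.$$
Each $z\neq R$ stores $Y_z$ in a register, while $Y_R$ is used only to compute the reward. Thus $X$ consists of the observed keys and the shares $(Y_z)_{z\in D\setminus\{R\}}$.

**S.2 Properties.** Put
$$\sigma:=-\sum_{z\in D\setminus\{R\}}Y_z,\qquad N:=\Xi_\Lambda(J,\xi)+\Xi_{[m]\setminus\Lambda}(J',\xi')+O.$$
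Then $\sigma$ is a function of $X$, and $Y_R=\sigma+N$ by (3). In particular, in *every* environment,
$$Y_R[l,K]-\sigma[l,K]=\xi'\mathbf 1_{J'=K}\qquad\text{for }l\notin\Lambda,\tag{4}$$
where $(J',\xi')$ is independent of all covariates.

In $e_0$ and $f$, the pads are independent of the keys and of $(J,\xi,J',\xi',O)$. By (3), the observed shares are then uniform and independent of all these variables. So $X$ has one and the same full-support law in $e_0$ and $f$, for all $\Lambda$. Let $\nu_0$ be the law of $\xi'\mathbf 1_{J'=1}$. In these two environments we also have:

- **(P1)** Given $X$, the entry $N[l,\kappa]$ is uniform for each $\kappa\ne K$.
- **(P2)** Given $X$, the entry $N[l,K]$ has law $\nu_0$ if the environment is $e_0$ or if $l\notin\Lambda$.
- **(P3)** In $f$, outside an event of probability at most $\delta$, we have $N[l,K]=\xi$ for all $l\in\Lambda$. Moreover, $\xi$ is independent of $X$.

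Each reward below reads a single entry of $Y_R$. By (P1) and (P2), the laws $\mathbb P^{\pi_a,e_0}_{X,R}$ therefore do not depend on $\Lambda$.

The next two steps give families of models $M$, together with numbers $b_M\le\sup_{\pi'}V^{\mathcal E}(\pi')$, such that
$$\operatorname{avg}_M\big(b_M-\mathbb E_M^{\pi,f}[R]\big)\ge c-\delta\qquad\text{for every policy }\pi.\tag{5}$$

**S.3 Many actions.** Let $m=n=q\ge2$ and let $\nu$ be uniform. The $q^3$ actions are the triples $(l,\kappa,y)\in[q]\times[q]\times\mathbb Z_q$, with reward $\mathbf 1\{Y_R[l,\kappa]=y\}$. For $j\in[q]$, let $M_j$ be the model with $\Lambda=[q]\setminus\{j\}$.

By (4), the policy that plays $(j,K,\sigma[j,K])$ has expected reward
$$b_{M_j}:=\nu_0(0)=\tfrac1q+\big(1-\tfrac1q\big)^2$$
in every environment of $M_j$.

Fix a policy $\pi$, and let $\theta_l$ be the probability that it chooses row $l$ in $f$. This probability is the same in all models. In $M_j$, (P1) and (P2) show that every action in row $j$ has conditional success probability at most $\nu_0(0)$. In the other rows, replace $N[l,K]$ by $\xi$. By (P3), this changes the expected reward by at most $\delta$. After the replacement, every action in these rows succeeds with conditional probability $1/q$. Hence
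$$\mathbb E^{\pi,f}_{M_j}[R]\le\tfrac1q+\theta_j\big(1-\tfrac1q\big)^2+\delta.$$
Since $\sum_j\theta_j=1$, this gives (5) with $c=(1-1/q)^3$.

**S.4 Two actions.** Let $m=1$, $n=q=2$ and $\nu(1)=2/3$, so that $\nu_0(1)=1/3$. We omit the row index. The node $R$ privately draws a uniform $\kappa\in\{1,2\}$, and action $a\in\mathbb Z_2$ has reward $\mathbf 1\{Y_R[\kappa]=a\}$. Let $M_0$ have $\Lambda=\varnothing$ and let $M_1$ have $\Lambda=\{1\}$.

In $M_1$, the uniform policy has expected reward $b_{M_1}:=1/2$ in every environment.

In $M_0$, consider the policy $A=\sigma[K]$ in an arbitrary environment. The event $\kappa=K$ has probability $1/2$ and is independent of the covariates and of the other draws at $R$. On this event, the policy succeeds with probability $2/3$ by (4). On its complement, the policy succeeds with probability $1/2$, as we now check.

- If $t=R$, then $Y_R[\kappa]$ contains the fresh uniform bit $O[\kappa]$.
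- If $t\ne R$, then $\sigma[K]=P_R[K]$, so modulo 2,
$$Y_R[\kappa]-\sigma[K]=P_R[1]+P_R[2]+\xi'\mathbf 1_{J'=\kappa}.$$
Here $P_R$ is uniform by (3), because $|D|\ge2$, and the last term is independent of $P_R$.

So this policy has expected reward $b_{M_0}:=7/12$ in every environment.

For any policy $\pi$, put $\gamma:=2\,\mathbb P^{\pi,f}(A=\sigma[K])-1$, which is the same in both models. Suppose $N[K]$ equals $1$ with conditional probability $\theta$ given $X$. By (P1), the expected reward is then $\frac12+\frac\gamma4(1-2\theta)$. Using (P2) and (P3),
$$\mathbb E^{\pi,f}_{M_0}[R]=\tfrac12+\tfrac\gamma{12},\qquad\mathbb E^{\pi,f}_{M_1}[R]\le\tfrac12-\tfrac\gamma{12}+\delta.$$
This gives (5) with $c=1/24$.

We use S.4 if $k<8$, and S.3 with $q=\lfloor k^{1/3}\rfloor$ otherwise. Duplicating actions until there are $k$ of them gives (5) with $c=c_k$.

**S.5 Training environments.** Meek (1995) shows that, for almost all parameters of a discrete Bayesian network, every conditional independence corresponds to a $d$-separation. Fix a strictly positive network with this property on $\mathcal G$, in which $e$ takes $L$ values and all other nodes are binary. In every model, run this network independently in additional registers. Let $R^\circ$ be its bit at $R$, and replace the reward by $(1-\delta)R+\delta R^\circ$.

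Training environment $\ell$ combines $e_0$ with the value $e=\ell$ in this network. The attack, still denoted by $f$, uses $e=1$. The training laws agree across the models, and $X$ has full support.

The policies that certify $b_M$ still do so for the old reward, because their analysis allowed arbitrary target kernels. In $f$, the additional registers are independent of the old ones and serve a policy only as randomization. The change of reward moves every value by at most $\delta$. After lowering each $b_M$ by $\delta$, we obtain
$$\operatorname{avg}_M\big(b_M-\mathbb E_M^{\pi,f}[R]\big)\ge c_k-3\delta\qquad\text{for every }\pi.\tag{6}$$

**S.6 Conclusion.** We have $\operatorname{Reg}_M(\pi)\ge b_M-\mathbb E^{\pi,f}_M[R]$, so (6) gives (a). A learner returns the same policy in all the models, and $\varepsilon$ is arbitrary. Hence $\Gamma_k(\mathcal G)\ge c_k$.

For (b), let $\pi\in\Pi_{\rm inv}$. The law of $X$ is the same in $f$ and in training environment $1$. By Lemma 1 and (2), $\pi$ has the same expected reward in both. So $\mathbb E_M^{\pi,f}[R]$ does not depend on $M$. By (6), statement (b) holds in a model with the largest $b_M$.

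For (c), note that the new reward determines $R^\circ$, since $\delta<1/2$. The conditional law of $R^\circ$ given $X^S$ depends only on the additional registers of $S$. If it is the same in all training environments, then $R^\circ$ is independent of $e$ given $S$ in the added network. By the choice of that network, $R\perp_{\mathcal G}e\mid S$. ∎

### B.5 Proof of Theorem 3

**S.1 No leak and no hedge.** Fix a training environment and an action $a$, and let $p_v$ denote the kernels. For $T\subseteq X\cup\{R\}$, define
$$\Phi_T:=\sum_u\ \prod_{v\in T\cup U}p_v(v\mid\operatorname{pa}(v)),$$
where the sum runs over the values of $U$. In particular, $\Phi_{X\cup\{R\}}$ is the training law. Tian and Pearl (2002) prove the following two identities, with graphical notions taken in the latent projection restricted to $T$.

- If $T'\subseteq T$ contains all its ancestors, then $\Phi_{T'}$ is obtained from $\Phi_T$ by summing over the values of $T\setminus T'$.
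- Let $v_1,\dots,v_r$ be a topological order of $T$, and put $T_j:=\{v_1,\dots,v_j\}$. If $T'$ is a bidirected component of $T$, then $\Phi_{T'}=\prod_{j:\,v_j\in T'}\Phi_{T_j}/\Phi_{T_{j-1}}$.

We always place $R$ last. Each denominator is then at least the training probability of $X=x$, which is positive.

Start from $T=X\cup\{R\}$. Alternately replace $T$ by the ancestors of $D$ within $T$, and by the bidirected component of $T$ that contains $D$. The identities compute $\Phi_T$ at each step. When neither step changes $T$, either $T=D$ or $T$ is a hedge. So $\Phi_D$ is computable from the training law.

Apply Lemma 2 to $\mathcal G^{\rm tst}$ with $S=B$. By part (a), hidden nodes outside $F$ are not parents of $D\cup F$ and can be summed out. Therefore
$$\Phi_D=\Phi_D(x^B,r;a)=\sum_{u^F}\ \prod_{v\in D\cup F}p_v(v\mid\operatorname{pa}(v)),$$
which involves only kernels of non-targets.

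In a test environment, the law of the variables in $\operatorname{An}(D)$ is the product of their kernels. By Lemma 2(b), the factors outside $D\cup F$ involve neither $F$ nor $R$. So in every test environment,
$$\mathbb E^{\pi_a,e}[R\mid X^B=x^B]=\frac{\sum_rr\,\Phi_D(x^B,r;a)}{\sum_r\Phi_D(x^B,r;a)}=:Q^B(x^B,a).$$
The denominator equals $\Phi_{D\setminus\{R\}}$, which is positive. A greedy policy for $Q^B$ attains $v(e)$ in every test environment. The proofs of Proposition 2(i) and Theorem 1(ii) now apply unchanged and show that it is maximin.

**S.2 A leak.** Build the models of Steps S.1–S.4 in Appendix B.4 on $\mathcal G^{\rm tst}$. As the training environment, take $e_0$, modified so that every target with a key draws it afresh. Then no target uses its parents, so this environment follows $\mathcal G^{\rm tr}$.

The pair $(J,\xi)$ is still independent of the keys. Hence $X$ has full support, (P1) and (P2) hold, and the training laws agree across the models. The bound (5) involves only test environments and is unchanged. Letting $\delta\to0$ proves the claim.

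**S.3 A hedge and no leak.** Let $H$ be a hedge. Extend a spanning tree of the links on $D$ to a spanning tree of the bidirected edges on $H$, and orient it. For each $v\in H\setminus D$, choose a child $\operatorname{ch}(v)\in H$ in the latent projection. Following the classical hedge construction, we describe two ways of generating a *row* $(Y_v)_{v\in H}\in\mathbb Z_q^H$. Observed nodes store their entries, and $Y_R$ is used for the reward.

*Protected row.* Only the tree edges within $D$ carry pads, sent along feeding paths as in (3). We put $Y_z:=P_z$ for $z\in D$, and draw $Y_v$ uniformly for $v\in H\setminus D$.

*Exposed row.* Every tree edge carries a uniform pad. A hidden node sends it to both ends along paths with hidden interior in $\mathcal G^{\rm tr}$, using separate registers for the two paths. Let $P_v$ be the signed sum of the pads arriving at $v$. Each $v\in H\setminus D$ also sends $Y_v$ to $\operatorname{ch}(v)$ along a path with hidden interior, and
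$$Y_v:=P_v+\sum_{v':\,\operatorname{ch}(v')=v}Y_{v'}.$$
For targets, these rules define the training kernels.

In an exposed row, the map $P\mapsto Y$ is a triangular bijection with $\sum_{z\in D}Y_z=\sum_{v\in H}P_v$. In training, both kinds of rows are therefore uniform subject to $\sum_{z\in D}Y_z=0$. Since $R\in D$, their observed entries are uniform. In a protected row, the law of $(Y_z)_{z\in D}$ is the same in every environment, so $Y_R$ can always be computed from $X$.

Let $f$ be the test environment in which every target draws all its registers independently and uniformly. We claim that in $f$ an exposed row is uniform on all of $\mathbb Z_q^H$.

Let $P'_v$ be $Y_v$ if $v$ is a target, and the signed sum of the arriving pad values otherwise. Each $P'_v$ is a linear form in independent uniform variables. Call a tree edge *intact* if neither its ends nor the interior nodes of its two paths are targets. Suppose that $\sum_v\alpha_vP'_v$, with $\alpha\in\mathbb Z_q^H$, is the zero form. Then:

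- $\alpha_v=0$ at every target $v$.
- $\alpha$ takes the same value at the two ends of an intact edge.
- $\alpha$ vanishes at both ends of any other edge, because the value arriving at a non-target end occurs in no other $P'_v$.

Some tree edge joins a node $z\in D$ to a node $x\notin D$. If it were intact, its hidden source would feed both $z$ and the stable node $x$. This source would lie in $F$, so it would not be a target, as there is no leak. Then $x$ would be linked to $z$, contradicting $x\notin D$. So this edge is not intact, and $\alpha=0$ because the tree is connected.

Every nontrivial character of $\mathbb Z_q^H$ therefore has mean zero at $P'$, so $P'$ is uniform. In $f$, the value that reaches $\operatorname{ch}(v)$ from $v$ is either $Y_v$ or a fresh draw independent of $P'$. Given these fresh draws, $P'\mapsto Y$ is a triangular bijection. This proves the claim. Thus, in $f$, the observed entries are uniform for both kinds of rows, and in an exposed row $Y_R$ is uniform and independent of them.

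For $k\ge8$, take $q=\lfloor k^{1/3}\rfloor$ independent rows over $\mathbb Z_q$. Action $(l,y)$ has reward $\mathbf 1\{Y_R[l]=y\}$. In model $M_j$, only row $j$ is protected, so the maximin value is $1$. A policy that chooses row $j$ with probability $\theta_j$ in $f$ has expected reward at most $\theta_j+(1-\theta_j)/q$ in environment $f$ of $M_j$. Its average regret is therefore at least $(1-1/q)^2\ge c_k$.

For $k<8$, take one row with $q=2$. Action $1$ has reward $\mathbf 1\{Y_R=0\}$, and action $0$ has reward $3/4$. Let $\theta$ be the probability that a given policy plays $1$ in $f$.

- If the row is protected, then $\mathbb P(Y_R=0)\ge1/2$ in every environment, so the maximin value is at least $7/8$. The policy has robust value at most $3/4+\theta/4$.
- If the row is exposed, the maximin value is at least $3/4$. The policy has robust value at most $3/4-\theta/4$.

The average regret is at least $1/16\ge c_k$.

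In both cases, we duplicate actions until there are $k$ of them. The models have identical training laws, so $\Gamma_k(\mathcal G^{\rm tr},\mathcal G^{\rm tst})\ge c_k$. ∎
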